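# Minimax Rates for Semi-supervised Matrix Completion with Arbitrary Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the completion of a bounded $n\times n$ matrix of rank $r$ whose row and column spaces lie inside those of the unknown sampling distribution. That distribution has rank $d$, coherence $\mu$ and condition number $\kappa$, and the learner receives $M$ unlabeled and $N$ labeled entries. Ledent, Soo and Hieu obtained the rate $\widetilde O(\sqrt{nr/M}+\sqrt{dr/N})$ under approximately uniform marginals, and asked whether a modified algorithm could dispense with that assumption. We show that no algorithm can keep this rate, and we determine the rate that replaces it. For $\kappa\gtrsim\log(2r)$ and all $M,N$, the minimax excess risk is, up to logarithmic factors,

$$\min\left\{1,\ \sqrt{\frac{dr}{N}}+\sqrt{\frac{n}{n+N}\,\min\Big\{r,\ \kappa\sqrt r,\ \frac{\kappa^2 n\sqrt{\mu d r}}{M+N}\Big\}}\right\}.$$

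When labels are scarce, $\kappa^2n\sqrt{\mu dr}$ unlabeled samples are therefore necessary and sufficient. Without incoherence, this becomes $\kappa^2n^{3/2}\sqrt r$. With no unlabeled samples at all, $dr+\kappa n\sqrt r$ labels suffice, which can be far fewer than the $nr$ degrees of freedom of a rank-$r$ matrix.

## 1 Introduction

*Matrix completion* is the problem of predicting the entries of a matrix $G\in\mathbb R^{n\times n}$ from a small noisy sample. If $G$ is bounded and has rank $r$, about $nr$ labeled entries are needed. *Inductive matrix completion* lowers this to about $dr$ by giving the learner $d$-dimensional subspaces that contain the rows and columns of $G$.

Ledent, Soo and Hieu (2025), henceforth LSH, proposed to learn these subspaces from the sampling distribution $P$. In a recommender system, $P$ describes what users click on and $G$ describes how they would rate it. LSH assume that $P$ has rank $d$ and that its singular subspaces contain those of $G$. Their analysis calls for $\widetilde O(nr)$ clicks and $\widetilde O(dr)$ ratings, provided no user or item is sampled much more often than average. This proviso excludes popular items, and LSH list its removal as an open problem.

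We settle this problem by computing the minimax rate. Our contributions are the following.

- We prove a lower bound for all algorithms. Once uniform marginals are dropped, the number of clicks needed rises from $nr$ to $n\sqrt{dr}$ under incoherence, and to $n^{3/2}\sqrt r$ in general.
- We prove a matching upper bound. The dependence on each of $n,d,r,\mu,\kappa,M,N$ is tight up to logarithms.
- We show that the shared subspace assumption helps even without clicks. The singular subspaces of well-conditioned *nonnegative* matrices have small metric entropy, which lowers the supervised sample complexity from $nr$ to $dr+\kappa n\sqrt r$.

## 2 Related Works

**Matrix completion under arbitrary sampling.** Shamir and Shalev-Shwartz (2014) showed that order $n^{3/2}\sqrt r$ labels are needed to learn a nuclear norm ball under an arbitrary distribution. Foygel et al. (2011) recovered $\widetilde O(nr)$ for bounded rank-$r$ matrices by weighting the nuclear norm with smoothed marginals. We use their norm and their Rademacher estimate. The quantity $n^{3/2}\sqrt r$ has a different meaning in our result: it counts unlabeled samples, and it is unavoidable even for bounded matrices of rank one.

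**Inductive matrix completion.** Ledent et al. (2021) give bounds for known subspaces. Chiang, Hsieh and Dhillon (2015) handle imperfect features by adding a residual of small nuclear norm, an idea we reuse. Yang and Ma (2026) obtain the optimal dependence on a given subspace error under uniform sampling. In these works the quality of the features is an input, whereas here it must be derived from the sample sizes.

**Information in the sampling distribution.** The closest work is LSH, which contains no lower bound. Chen et al. (2026) model the entries and the missingness jointly, and obtain rates like those of ordinary completion. Jain and Orlitsky (2020) learn any rank-$d$ distribution in total variation from $\widetilde O(nd)$ samples. Our lower bound shows that extracting useful features from $P$ is harder than this when $\mu r\gg d$.

**Techniques.** The upper bounds combine trimming (Keshavan, Montanari and Oh 2010), sample splitting (McSherry 2001), entrywise sparsification (Achlioptas and McSherry 2007) and Maurey's empirical method (Pisier 1981). The lower bound uses Assouad's method. It also writes a circuit, here the fast Hadamard transform, as a sparse well-conditioned linear system, in the spirit of Harrow, Hassidim and Lloyd (2009).

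## 3 Main Results

### 3.1 Learning Setting and Assumptions

A labeled sample consists of an entry $\xi\in[n]\times[n]$, drawn from a probability mass function (PMF) $P$, and a label $y$ whose law depends on $\xi$. The learner receives $N\ge1$ labeled samples and $M\ge0$ unlabeled entries drawn from $P$, all independent. We put $T=M+N$.

The loss is $l(y,z)=\min\{|y-z|,2\}$. A matrix $Z$ has risk $l(Z)=\mathbb E\,l(y,Z_\xi)$, and the ground truth $G$ minimizes the expected loss at every entry. Let $P=U\Sigma V^\top$ be the compact singular value decomposition.

**Assumption 1 (Shared Low-rank Subspace).** The matrix $P$ has rank $d$, and $G=U\Theta V^\top$ for some $\Theta$ of rank at most $r$, where $1\le r\le d$. Moreover, $|G_{ij}|\le1$ for all $i,j$.

**Assumption 2 (Conditioning).** We have $\sigma_1(P)\le\kappa\,\sigma_d(P)$.

**Assumption 3 (Coherence).** Every row of $U$ and $V$ has squared norm at most $\mu d/n$, where $1\le\mu\le n/d$. This is vacuous when $\mu=n/d$.

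The minimax excess risk is
$$\mathfrak R=\inf_{\widehat Z}\ \sup\ \mathbb E\big[l(\widehat Z)-l(G)\big],$$
where the supremum is over all instances satisfying Assumptions 1–3.

**Remark.** For constant $\mu$ and $\kappa$, these instances satisfy every assumption of LSH except uniform marginals. Their nuclear norm constraint holds because $\|G\|_*\le n\sqrt r$, and their Assumption 6 holds with $\kappa_2=1$. Their bound on $\Gamma=n^2\max P_{ij}$ is also automatic. Indeed,
$$d\,\sigma_d(P)\le\operatorname{tr}(U^\top PV)=\sum_{i,j}P_{ij}\langle U_i,V_j\rangle\le\mu d/n,$$
so $\|P\|\le\kappa\mu/n$. Since $P_{ij}\le\|P\|\mu d/n$, we get $\Gamma\le\kappa\mu^2d$.

### 3.2 Model

The estimator knows $d,r,\mu,\kappa$. It keeps $\lceil N/2\rceil$ labeled samples, on which it computes the empirical risk $\hat l$. It discards the other labels and splits the remaining entries into three folds of equal size $m$, with empirical PMFs $\widehat P_0,\widehat P_1,\widehat P_2$.

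Define the smoothed marginals $\bar p=P\mathbf 1+\mathbf 1/n$ and $\bar q=P^\top\mathbf 1+\mathbf 1/n$. With $D_p=\operatorname{diag}(\bar p)^{1/2}$ and $D_q=\operatorname{diag}(\bar q)^{1/2}$, put
$$\|F\|_{w,*}=\|D_pFD_q\|_*,\qquad \|F\|_{w,\mathrm{Fr}}=\|D_pFD_q\|_{\mathrm{Fr}}.$$
Let $\hat p,\hat q$ and $\|\cdot\|_{\hat w,*}$ be the same objects computed from $\widehat P_0$.

- **Step 1.** Build a finite dictionary $\mathcal Z$ of matrices. Depending on the parameters, it discretizes all rank-$r$ matrices, or matrices built from features learned on $\widehat P_1,\widehat P_2$ (Proposition 3), or matrices built from all sufficiently sparse surrogates of $P$ (Proposition 4).
- **Step 2.** If $N\le n$, minimize $\hat l$ over $\mathcal Z$. Otherwise, minimize $\hat l(Z+F)$ over $Z\in\mathcal Z$ and a residual $F$, with a penalty on $\|F\|_{\hat w,*}$ (Proposition 5).

This estimator serves to identify the statistical limit. We do not claim that it runs in polynomial time.

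### 3.3 Main Results

Throughout, $c,C>0$ denote absolute constants. Define $\Lambda=\log(3\kappa nN)$ and
$$\phi=\frac{\kappa^2n\sqrt{\mu dr}}{T},\qquad \Phi=\min\{r,\ \kappa\sqrt r,\ \phi\},\qquad \varepsilon_*=\sqrt{\frac{dr}N}+\sqrt{\frac{n\Phi}{n+N}}.$$

**Theorem 1.** *The following hold for all $M\ge0$ and $N\ge1$.*

1. *If $d\ge3$, $54\le\mu\le n/d$ and $\kappa\ge24\log_2(2r)$, then*
$$\mathfrak R\ \ge\ c\min\big\{1,\ \varepsilon_*/\log^{5/4}(2r)\big\}.$$
2. *For all values of the parameters, $\mathfrak R\le C\Lambda\,\varepsilon_*$. The same bound holds for every $1$-Lipschitz loss with values in $[0,2]$.*

**Corollary 1.** *Assume the conditions of part 1, and let the target excess risk $\epsilon$ be below a small absolute constant. Up to logarithmic factors, the following sample sizes are necessary and sufficient.*

1. *If $N\le n$: $\ N\gtrsim dr/\epsilon^2$ and $M\gtrsim\kappa^2n\sqrt{\mu dr}/\epsilon^2$.*
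2. *If $N\le n$ and Assumption 3 is dropped: $\ N\gtrsim dr/\epsilon^2$ and $M\gtrsim\kappa^2n^{3/2}\sqrt r/\epsilon^2$.*
3. *If $M=0$ and $\epsilon$ is fixed: $\ N\gtrsim dr+n\min\{r,\kappa\sqrt r\}$.*

**Why marginals matter.** Consider three equally common types of users, who give the ratings $+1$, $-1$ and $0$ to all ordinary items. Each of the first two types sends a fraction $n^{-1/2}$ of its clicks to one popular item that identifies the type. All other clicks are uniform over the ordinary items.

The two popular columns have norm of order $1/n$, as does the uniform background. So $P$ has rank three and is well conditioned. Yet a user must click about $\sqrt n$ times before revealing their type. The lower bound develops this example to capture every parameter.

**Comparison with LSH.** For constant $\mu$ and $\kappa$, a marginal can exceed the average by a factor $\kappa_1\asymp\sqrt d$. With this value, the bound of LSH asks for $M\approx ndr$ and $N\approx d^{3/2}r$. The correct orders are $n\sqrt{dr}$ and $dr$.

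The optimal rate is additive in the two sample sizes when $N\le n$. For $N>n$ and $\Phi=\phi$, they multiply: the subspace error is of order $\kappa n(\mu dr)^{1/4}/\sqrt{TN}$.

**Remark on the scope.** The lower bound also applies to the larger nuclear norm class of LSH, while the upper bound uses the rank and boundedness of $G$. For fixed $r$, the condition on $\kappa$ only asks for a large enough constant. We do not determine the dependence on $r$ when $\kappa\ll\log r$.

## 4 Conclusion

Uniform marginals cannot be removed from semi-supervised matrix completion for free. When labels are scarce, dropping them multiplies the number of clicks by $\sqrt{\mu d/r}$ and leaves the number of ratings unchanged. On the other hand, the assumption that $G$ shares its subspaces with a well-conditioned distribution saves labels even when no extra clicks are observed. Whether $\widetilde O(dr+\kappa n\sqrt r)$ labels suffice in polynomial time remains open.

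## A Table of Notations

| Notation | Meaning |
|---|---|
| $\Vert\cdot\Vert,\ \Vert\cdot\Vert_*,\ \Vert\cdot\Vert_{\mathrm{Fr}}$ | spectral (or Euclidean), nuclear and Frobenius norms |
| $A^\dagger$ | pseudoinverse |
| $L,\ \sigma,\ \nu$ | $\Vert P\Vert$, $\ L/\kappa$ and $\sqrt{\mu d/n}$ |
| $\operatorname{dist}(G,\mathcal Z)$ | $\min_{Z\in\mathcal Z}\Vert G-Z\Vert_{w,*}$ |
| $B_+,\ B_-,\ \lvert B\rvert$ | entrywise positive part, negative part and absolute value |

## B Bounding the Risk from Below

### B.1 Reduction to Testing

For $0<b\le1/2$, the Kullback–Leibler (KL) divergence between random signs of means $b$ and $-b$ is
$$b\log\frac{1+b}{1-b}\le3b^2.\tag{B.1}$$

**Lemma 1.** *Consider instances indexed by $\omega\in\{\pm1\}^{\mathcal I}$, and disjoint sets of entries $(\mathcal A_e)_{e\in\mathcal I}$, called cells. Let $0<h\le1$ and $0<b\le1/2$. Suppose that:*

- *the PMF on the cells does not depend on $\omega$ and has total mass $\pi$;*
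- *the labels on $\mathcal A_e$ take the values $\pm h$, with mean $bh\omega_e$;*
- *whenever $\omega,\omega'$ differ in one coordinate, the laws of the full data have KL divergence at most $1/2$.*

*Then every estimator has expected excess risk at least $\pi bh/2$ for some $\omega$.*

*Proof.* Fix an entry of $\mathcal A_e$, and let $z$ be the prediction there, clipped to $[-h,h]$. Clipping does not increase the loss. The Bayes prediction is $h\omega_e$, and the excess loss of $z$ is $b(h-\omega_ez)$.

Two instances that differ only in $\omega_e$ have data laws within total variation $1/2$, by Pinsker's inequality. Their expectations of $z$ thus differ by at most $h$, so their average expected excess loss is at least $bh/2$. Now average over $\omega$ and sum over the cells. The excess loss elsewhere is nonnegative. ∎

In both constructions below, the labels outside the cells equal $G$ without noise.

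### B.2 The Cost of Estimating the Core Matrix

The following construction is standard.

**Proposition 1.** *Under the conditions of Theorem 1(1), $\mathfrak R\ge c\min\{1,\sqrt{dr/N}\}$.*

*Proof.* Form $d$ disjoint groups of $\lfloor n/d\rfloor$ rows, and likewise for columns. Spread mass $\frac{1}{2d}1_{a=a'}+\frac1{2d^2}$ uniformly over block $(a,a')$. This PMF has rank $d$, condition number $2$ and coherence at most $2$.

Let $d_1=\lfloor d/2\rfloor$ and $r_1=\min\{r,d_1\}$. Among the last $d_1$ column groups, form $r_1$ disjoint unions of $\lfloor d_1/r_1\rfloor$ groups. A cell is the product of one of the first $d_1$ row groups with one such union. Each cell has mass at most $1/(dr)$, and the total mass is at least $1/36$.

Let $G$ equal $\omega_e$ on cell $e$ and zero elsewhere. It satisfies Assumption 1. By (B.1), Lemma 1 applies with $h=1$ and $b=\min\{1/2,\sqrt{dr/(6N)}\}$. ∎

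### B.3 The Cost of Estimating the Subspaces

**Proposition 2.** *Under the conditions of Theorem 1(1),*
$$\mathfrak R\ge c\min\Big\{1,\ \log^{-5/4}(2r)\sqrt{n\Phi/(n+N)}\Big\}.$$

We hide the ratings of each test user in slight biases between pairs of popular items. The linear map from clicks to ratings must amplify these biases strongly. Other users, called anchors, are needed to keep $P$ well conditioned, and their ratings must stay bounded under the same map. The Hadamard transform reconciles the two requirements by spreading one large coordinate into many bounded ones.

*Proof.* **Parameters.** Let $K=2^k$ be the largest power of two with $K\le r$ and $3K(k+1)\le d$. It exists because $d\ge3$, and maximality gives $K\ge cr/\log(2r)$. Put
$$\bar K=K(k+1),\qquad\lambda=\frac{24(k+1)}{\kappa}\le1,\qquad \psi=\min\Big\{K,\ \frac{\sqrt K}{\lambda},\ \frac{n\sqrt{\mu dK}}{192\lambda^2T}\Big\}.$$
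Then $\psi\ge c\,\Phi/\log^{5/2}(2r)$. Let $h=\min\{1,\sqrt\psi\}$, and let $s$ be the largest power of two not exceeding $\max\{1,\psi\}$. These choices give
$$s\le K,\qquad \psi/2\le h^2s\le\psi,\qquad \delta:=\frac{\lambda hs}{2\sqrt K}\le\frac12.\tag{B.2}$$
We use three group sizes:
$$n_1=\Big\lceil\frac n{\mu d}\Big\rceil\le\frac{2n}{\mu d},\qquad n_2=\Big\lfloor\frac n{4K}\Big\rfloor\ge\frac n{8K},\qquad n_3=\Big\lfloor\frac n{4d}\Big\rfloor\ge\frac n{8d}.$$

**The circuit.** Identify $\mathbb R^K$ with $(\mathbb R^2)^{\otimes k}$. Let $O_\ell$ apply the orthogonal matrix $2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ to the $\ell$th factor. Then $H=\sqrt K\,O_k\cdots O_1$ has entries $\pm1$. For $v=(v^{(0)},\dots,v^{(k)})\in\mathbb R^{\bar K}$, define
$$Bv=\big(v^{(1)}-O_1v^{(0)},\ \dots,\ v^{(k)}-O_kv^{(k-1)},\ v^{(k)}\big).$$
We have $\||B|\|\le1+\sqrt2\le3$. Back substitution bounds each $\|v^{(\ell)}\|$ by the sum of the norms of the blocks of $Bv$. Hence
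$$\|v^{(\ell)}\|\le\sqrt{k+1}\,\|Bv\|,\qquad\|v\|\le(k+1)\|Bv\|.\tag{B.3}$$
Let $W\in\mathbb R^{\bar K\times K}$ have blocks $\sqrt K\,O_\ell\cdots O_1$ for $\ell=0,\dots,k$. Its first block is $\sqrt K I$, and $BW=(0,\dots,0,H)$.

**Removing the signs.** Write $x\in\mathbb R^d$ as $(x^+,x^-,x^0)$, with $x^\pm\in\mathbb R^{\bar K}$. The block $x^0$ has at least $K$ coordinates. Define a nonnegative $d\times d$ matrix by
$$A_0x=\big(x^++x^-,\ \ \lambda(B_+x^++B_-x^-),\ \ x^0\big).$$
It satisfies $\|A_0\|^2\le20$. With $v=x^+-x^-$, its middle block equals $\frac\lambda2\big(|B|(x^++x^-)+Bv\big)$. Together with (B.3), this gives
$$\|Bv\|\le\frac5\lambda\|A_0x\|,\qquad\|x\|\le\frac{4(k+1)}\lambda\|A_0x\|.\tag{B.4}$$

**The rows.** We build a nonnegative matrix $A=A_\omega\in\mathbb R^{n\times d}$ with two kinds of nonzero rows.

*Anchor rows* are copies of the rows of $A_0$. Each of the last $K$ rows of the middle block is repeated $n_2$ times and divided by $\sqrt{n_2}$. Every other row is repeated $n_3$ times and divided by $\sqrt{n_3}$. Thus $\|Ax\|\ge\|A_0x\|$.

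For the *test rows*, partition $[K]$ into sets of size $s$ and assign $sn_2$ rows to each set. Write $\mathcal T_i$ for the set of row $i$. This row carries signs $(\omega_{ia})_{a\in\mathcal T_i}$ and acts by
$$A_ix=\gamma\sum_{a\in\mathcal T_i}\Big[x^0_a+(1+\delta\omega_{ia})x^+_a+(1-\delta\omega_{ia})x^-_a\Big],\qquad\gamma=\frac1{s\sqrt{n_2}}.$$
Here $x_a^\pm$ are among the first $K$ coordinates of $x^\pm$, which correspond to the block $v^{(0)}$. At most $2Kn_2+dn_3\le n$ rows are used, and the others are zero.

**The columns.** Assign disjoint groups of columns to the $d$ coordinates:

- $n_1$ *popular* columns to each coordinate of $x^+$ and $x^-$;
- $n_2$ *rated* columns to each of $x^0_1,\dots,x^0_K$;
- $n_3$ columns to each remaining coordinate.

At most $2n/\mu+n/2\le n$ columns are used. Let $V_0\in\mathbb R^{n\times d}$ consist of the normalized indicators of the groups, and set
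$$P_\omega=AV_0^\top/\zeta,\qquad \zeta=\mathbf 1^\top AV_0^\top\mathbf 1.$$
The groups of $x_a^+$ and $x_a^-$ have equal sizes, so $\zeta$ does not depend on $\omega$.

**Assumption 2.** The test rows form blocks on disjoint rows and coordinates. Each block has size $sn_2\times3s$ and entries at most $2\gamma$, so its squared norm is at most $12$. Therefore $\|A\|\le\sqrt{32}\le6$. By (B.4), $P_\omega$ has rank $d$ and condition number at most $24(k+1)/\lambda=\kappa$.

**Assumption 3.** The row space of $P_\omega$ is the range of $V_0$. The rows of $V_0$ have squared norm at most $\max\{1/n_1,1/n_3\}\le\mu d/n$.

For the column space, $\|U_i\|^2=\max_{x\ne0}(A_ix)^2/\|Ax\|^2$. For an anchor row this is at most $1/n_3\le 8d/n$, because the row is repeated at least $n_3$ times. For a test row, (B.3) and (B.4) give
$$\frac{|A_ix|}{\|Ax\|}\le\gamma\sqrt s\Big(2+\frac{5\delta\sqrt{k+1}}\lambda\Big)\le\frac92\sqrt{\frac{k+1}{n_2}},$$
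where we used $h\le1$ and $s\le K$. Hence $\|U_i\|^2\le162\bar K/n\le54d/n$.

**Assumption 1.** For every rated column $j$ in group $a\in[K]$, put
$$G_{\cdot j}=Ax,\qquad x=\frac{\sqrt{n_2}}\lambda\,(We_a,\ -We_a,\ 0).$$
All other columns of $G$ are zero. Then $G$ has rank at most $K\le r$, its columns lie in the range of $A$, and its rows lie in the range of $V_0$.

For this $x$ we have $A_0x=(0,\sqrt{n_2}\,BWe_a,0)$. Every anchor entry of $G$ is therefore zero or an entry of $H$, and does not depend on $\omega$. On a test row,
$$G_{ij}=\frac{2\gamma\delta\sqrt{n_2K}}{\lambda}\,\omega_{ia}=h\,\omega_{ia}\quad\text{if }a\in\mathcal T_i,$$
and $G_{ij}=0$ otherwise. Thus $|G_{ij}|\le1$ everywhere.

**Indistinguishability.** For a test row $i$ and $a\in\mathcal T_i$, let the cell $\mathcal A_{ia}$ be the part of row $i$ in rated group $a$. Give it the labels described in Lemma 1, with $b=\min\{1/2,\sqrt{sn/(96N)}\}$.

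Before normalization, each cell has mass $\gamma\sqrt{n_2}=1/s$, and the cells have total mass $Kn_2\ge n/8$. Also $\zeta\le n\|A\|\le6n$. It follows that $\zeta\ge n/8$ and $\pi\ge1/48$.

Flipping $\omega_{ia}$ has exactly two effects. First, it changes the labels on one cell, whose probability is at most $8/(sn)$. Second, it reverses the bias $\delta$ of row $i$ between two popular groups. Those entries have label zero and total probability
$$\frac{2\gamma\sqrt{n_1}}\zeta\le\frac{64}{sn}\sqrt{\frac K{\mu d}}.$$
All $T$ sampled positions carry information about this bias. By the chain rule, (B.1) and (B.2), the KL divergence of the full data is at most
$$\frac{24Nb^2}{sn}+\frac{192\,T\delta^2}{sn}\sqrt{\frac K{\mu d}}=\frac{24Nb^2}{sn}+\frac{48\,T\lambda^2h^2s}{n\sqrt{\mu dK}}\le\frac14+\frac14.$$
Lemma 1 now gives $\mathfrak R\ge bh/96\ge c\min\{1,\sqrt\psi,\sqrt{\psi n/N}\}$, which implies the claim. ∎

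## C Bounding the Approximation Error

### C.1 Preliminaries

Since $1=\mathbf 1^\top P\mathbf 1\le nL$ and $\|P\mathbf 1\|\le L\sqrt n$, we have
$$1/n\le L\le1,\qquad\|\bar p\|,\|\bar q\|\le2L\sqrt n.\tag{C.1}$$
The entries of $\bar p$ sum to $2$, as do those of $\bar q$. Hence
$$\|G\|_{\mathrm{Fr}}\le n,\qquad\|GD_q\|_{\mathrm{Fr}},\|D_pG\|_{\mathrm{Fr}}\le\sqrt{2n},\qquad\|G\|_{w,\mathrm{Fr}}\le2.\tag{C.2}$$
Every matrix $F$ satisfies
$$\sum_{i,j}P_{ij}|F_{ij}|\le\|F\|_{w,*}\le2\|F\|.\tag{C.3}$$
For the first inequality, it suffices to treat $D_pFD_q=xy^\top$. In that case Cauchy–Schwarz gives $\sum P_{ij}|x_iy_j|/\sqrt{\bar p_i\bar q_j}\le\|x\|\|y\|$. The second follows from $\|D_pFD_q\|_*\le\|D_p\|_{\mathrm{Fr}}\|F\|\|D_q\|_{\mathrm{Fr}}$.

Whenever the folds are used, we assume $T\ge C_0n\Lambda$ for a large constant $C_0$. Then $m\ge T/8$. Let $\mathcal E$ be the event that $\hat p$ and $\hat q$ are within a factor $2$ of $\bar p$ and $\bar q$ in every coordinate. By the scalar Bernstein inequality, $\mathbb P(\mathcal E^c)\le4ne^{-cm/n}\le1/N$.

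**Rounding.** Call a matrix *tame* if its norm is at most $e^{C\Lambda}$, for a fixed large $C$. Since $1/\sigma\le\kappa n$, all factors constructed below are tame.

Consider a family given by a bounded number of sums and products of tame factors, with $k$ free entries in total. Rounding those entries to a grid of mesh $e^{-C'\Lambda}$ gives a set of log-cardinality $O(k\Lambda)$ that approximates every member within $1/N$ in spectral norm. A tame $a\times a$ matrix of rank at most $r$ is a product of two tame factors, and contributes $2ar$ free entries.

### C.2 Approximation from Unlabeled Samples

Popular columns make the sampling noise large in a few directions, so a spectral norm bound is too weak. We bound the Frobenius norm of the noise covariance instead. Its trace on the $r$ directions used by $G$ then grows only as $\sqrt r$.

**Proposition 3.** *There is a constant $C_1\ge1$ with the following property. If $C_1\Lambda\phi<r/2$, there are a deterministic integer $0\le r_0\le C_1\Lambda\phi$ and a dictionary $\mathcal Z$, computed from the three folds, with*
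$$\log|\mathcal Z|\le C(dr+nr_0)\Lambda.$$
*With probability at least $1-2/N$ over the first two folds, $\mathcal E$ holds and*
$$\mathbb E_{\widehat P_2}\operatorname{dist}(G,\mathcal Z)\le C\sqrt\phi+2/N.$$

*Proof.* Put $t=T/(C_1\kappa^2n\Lambda)$ and $r_0=\lfloor2\mu d/t^2\rfloor$. Since $\sqrt{\mu dr}/t=C_1\Lambda\phi<r/2$, we have $t>2$ and
$$r_0\le2(C_1\Lambda\phi)^2/r\le C_1\Lambda\phi<r/2.$$
In particular, $d'=d-2r_0\ge1$. We condition on $\widehat P_0$ and assume $\mathcal E$.

**Trimming.** Let $J$ be the coordinate projection that deletes the $\lfloor n/t^2\rfloor$ rows with the largest $\hat p_i$. Define $J'$ likewise for columns. By (C.1), a retained row has $\hat p_i\le t\|\hat p\|/\sqrt n\le4Lt$, so its true marginal is at most $8Lt$. The same holds for retained columns. By Proposition 6, with probability at least $1-1/N$,
$$\|J(\widehat P_1-P)J'\|\le C\Big(\sqrt{Lt\Lambda/T}+\Lambda/T\Big)\le\sigma/12.\tag{C.4}$$
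The last inequality uses $L\ge1/n$ and holds for $C_1$ large enough.

**A first subspace estimate.** Call $Q\in\mathbb R^{n\times d'}$ feasible if $J'Q=Q$, $\|Q\|\le1$, and all its rows have norm at most $\nu$. Choose a feasible $Q$ that maximizes $\sigma_{\min}(J\widehat P_1Q)$. We claim that
$$\sigma_{\min}(PQ)\ge\sigma/6.\tag{C.5}$$

Assumption 3 gives $\operatorname{tr}U^\top(I-J)U\le\mu d/t^2$. So the eigenvectors of $U^\top JU$ with eigenvalue at least $1/2$ span a space $\mathcal U$ of codimension at most $r_0$. Define $\mathcal V$ in the same way from $V^\top J'V$. The space
$$\{x\in\mathcal V:\ \Sigma V^\top J'Vx\in\mathcal U\}$$
has dimension at least $d'$. On it, $\|JPJ'Vx\|\ge\sigma\|x\|/(2\sqrt2)\ge\sigma\|x\|/3$.

If $O$ consists of $d'$ orthonormal vectors from this space, then $J'VO$ is feasible. Applying (C.4) once to $J'VO$ and once to $Q$ gives $\sigma_{\min}(JPQ)\ge\sigma/6$, which proves (C.5).

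Put $R=Q(PQ)^\dagger$. Then $\|R\|\le6/\sigma$, and the rows of $R$ have norm at most $6\nu/\sigma$. Moreover, $\Pi=PR$ is the orthogonal projection onto a subspace of codimension $2r_0$ in the column space of $P$. Hence $(I-\Pi)G$ has rank at most $2r_0$. Define $Q',R',\Pi'$ by the same construction applied to the transposes.

**The dictionary.** Let $X=\widehat P_2Q$ and $Y=\widehat P_2^\top Q'$. Obtain $\mathcal Z$ by rounding the family
$$\{X\Theta Y^\top+F_0:\ \operatorname{rank}\Theta\le r,\ \operatorname{rank}F_0\le4r_0,\ \ \Theta,F_0\text{ tame}\}.$$
It has the stated size. Now put
$$\Delta=(\widehat P_2-P)R,\qquad\Delta'=(\widehat P_2-P)^\top R',\qquad\widetilde G=(I+\Delta)G(I+\Delta')^\top.$$
Since $I+\Delta=\widehat P_2R+(I-\Pi)$, and similarly for $\Delta'$,
$$\widetilde G=\widehat P_2RGR'^\top\widehat P_2+\widehat P_2RG(I-\Pi')+(I-\Pi)G(I+\Delta')^\top.$$
The first term has the form $X\Theta Y^\top$, and the other two have rank at most $2r_0$ each. So $\widetilde G$ belongs to the family.

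**The error.** Expectations are now over $\widehat P_2$, which is independent of $R$ and $R'$. For a fixed vector $u$, the vector $\Delta u$ is a centered average of $m$ independent terms. Thus
$$\mathbb E\|D_p\Delta u\|^2\le\frac1m\sum_{i,j}P_{ij}\,\bar p_i\,(Ru)_j^2=u^\top\Psi u,\qquad\Psi=\frac1mR^\top\operatorname{diag}(P^\top\bar p)R.$$
By (C.1) and the two bounds on $R$,
$$\|\Psi\|_{\mathrm{Fr}}\le\frac1m\cdot\frac6\sigma\cdot\frac{6\nu}\sigma\cdot\|P^\top\bar p\|\le\frac{72\kappa^2\sqrt{\mu d}}m=:\beta.$$

Take a singular value decomposition $G=\sum_{a\le r}g_au_av_a^\top$. Let $\alpha_a=\mathbb E\|D_p\Delta u_a\|^2$ and $\alpha'_a=\mathbb E\|D_q\Delta'v_a\|^2$. The last display and its transposed version give $\|\alpha\|,\|\alpha'\|\le\beta$.

With $U_G=(u_1,\dots,u_r)$, we have $\|\Delta G\|_{w,*}\le\|D_p\Delta U_G\|_{\mathrm{Fr}}\|GD_q\|_{\mathrm{Fr}}$. Therefore, by (C.2),
$$\mathbb E\|\Delta G\|_{w,*}\le\Big(2n\sum_a\alpha_a\Big)^{1/2}\le\big(2n\sqrt r\,\beta\big)^{1/2}\le C\sqrt\phi.$$
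The same bound holds for $G\Delta'^\top$. For the cross term, Cauchy–Schwarz gives
$$\mathbb E\|\Delta G\Delta'^\top\|_{w,*}\le\sum_ag_a\sqrt{\alpha_a\alpha'_a}\le\|G\|_{\mathrm{Fr}}\,\beta\le C\phi/\sqrt r\le C\sqrt\phi.$$
These three matrices sum to $\widetilde G-G$. By (C.3), rounding adds at most $2/N$. ∎

### C.3 Approximation without Samples

We now replace the real clicks by a small importance sample tailored to the instance. The learner cannot draw this sample, but it can list all the possible outcomes.

**Proposition 4.** *If $\kappa\le\sqrt r$, there is a set $\mathcal Z$, depending only on $n,d,r,\kappa,N$, such that*
$$\log|\mathcal Z|\le C(dr+\kappa n\sqrt r)\Lambda^2,$$
*and every instance satisfying Assumptions 1 and 2 has $\operatorname{dist}(G,\mathcal Z)\le C(\kappa\sqrt r)^{1/2}$.*

*Proof.* **Sparsifying $P$.** Let $\mathcal P=\left(\begin{smallmatrix}0&P\\P^\top&0\end{smallmatrix}\right)$ and $(x,y)=\sum_{k\ge0}(\mathcal P/2L)^k\mathbf 1$. Since $P$ is nonnegative, $x$ and $y$ are positive, and entrywise
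$$Py\le2Lx,\qquad P^\top x\le2Ly.$$
Put $a_{ij}=x_i/y_j+y_j/x_i\ge2$ and $\Omega=\sum P_{ij}a_{ij}\le4nL$. Draw $(i,j)$ with probability $P_{ij}a_{ij}/\Omega$, and let $X=(\Omega/a_{ij})e_ie_j^\top$.

Then $\mathbb EX=P$ and $\|X\|\le2nL$. The matrix $\mathbb EXX^\top$ is diagonal, with entries
$$\Omega\sum_jP_{ij}/a_{ij}\le\Omega\,(Py)_i/x_i\le8nL^2.$$
The same bound holds for $\mathbb EX^\top X$. By Proposition 6, some average of $m_1=\lceil C\kappa^2n\Lambda\rceil$ copies of $X$ lies within $\sigma/8$ of $P$.

Round the entries of this average down to multiples of $1/(8\kappa n^2)$. The resulting matrix $S_1$ has at most $m_1$ nonzero entries, each at most $2n$, and $\|S_1-P\|\le\sigma/4$. There are at most $e^{Cm_1\Lambda}$ such matrices.

Let $Q$ and $Q'$ contain the top $d$ right and left singular vectors of $S_1$, chosen by a fixed rule. Weyl's inequality gives $\sigma_{\min}(PQ),\sigma_{\min}(P^\top Q')\ge\sigma/2$. Thus $R=Q(PQ)^\dagger$ has norm at most $2/\sigma$, and $PR$ is the projection onto the whole column space of $P$. Define $R'$ symmetrically.

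**Sparsifying the action of $P$.** Let $m_2=\lceil\kappa n\sqrt r\rceil$ and $\eta=(\kappa/\sqrt r)^{1/2}\le1$. We claim that for every $F$ whose columns lie in the column space of $P$, there is a matrix $S$ with at most $m_2$ nonzero entries, all in $[0,2]$, such that
$$\|SRF-F\|_{w,\mathrm{Fr}}\le4\eta\,\|F\|_{w,\mathrm{Fr}}.\tag{C.6}$$

Let $\rho_j$ be the norm of row $j$ of $RFD_q$. Since $\bar p_i\ge1/n$, we have $\|\rho\|\le(2/\sigma)\sqrt n\,\|F\|_{w,\mathrm{Fr}}$. Hence
$$\Omega':=\sum_{i,j}\sqrt{\bar p_i}\,P_{ij}\,\rho_j\le\sqrt2\,L\|\rho\|\le\kappa\sqrt{8n}\,\|F\|_{w,\mathrm{Fr}}.$$
If $\Omega'=0$, then $F=PRF=0$ and we take $S=0$. Otherwise, draw $(i,j)$ with probability $\pi_{ij}=\frac12P_{ij}(1+\sqrt{\bar p_i}\,\rho_j/\Omega')$. Let $S$ be the average of $m_2$ independent copies of $(P_{ij}/\pi_{ij})e_ie_j^\top$. Then $\mathbb E[SRF]=F$, and
$$\mathbb E\|SRF-F\|^2_{w,\mathrm{Fr}}\le\frac1{m_2}\sum_{P_{ij}>0}\frac{P_{ij}^2\,\bar p_i\,\rho_j^2}{\pi_{ij}}\le\frac{2\Omega'^2}{m_2}\le16\eta^2\|F\|^2_{w,\mathrm{Fr}}.$$
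So some outcome satisfies (C.6).

**The dictionary.** Apply (C.6) to $G$ to obtain $G_1=S_2RG$. By (C.2), $\|G_1-G\|_{w,\mathrm{Fr}}\le8\eta$ and $\|G_1\|_{w,\mathrm{Fr}}\le10$. The rows of $G_1$ still lie in the row space of $P$. The transposed claim therefore gives $G_2=G_1R'^\top S_3$ with $\|G_2-G_1\|_{w,\mathrm{Fr}}\le40\eta$. As $G_2-G$ has rank at most $2r$,
$$\|G_2-G\|_{w,*}\le48\eta\sqrt{2r}=48(2\kappa\sqrt r)^{1/2}.$$

Finally, $G_2=S_2Q\Theta Q'^\top S_3$ for a tame $d\times d$ matrix $\Theta$ of rank at most $r$. List all choices of $S_1$, which determines $Q$ and $Q'$, and all supports of $S_2$ and $S_3$. Then round $S_2$, $S_3$ and the factors of $\Theta$. The resulting set has log-cardinality at most $C(m_1+m_2+dr)\Lambda$. Since $\kappa^2\le\kappa\sqrt r$, this is within the stated bound. ∎

## D Proof of the Main Results

*Proof of Theorem 1.* Part 1 follows from Propositions 1 and 2.

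For part 2, note that the excess risk never exceeds $2$. If $T<C_0n\Lambda$, then both $\Phi$ and $n/(n+N)$ are at least $c/\Lambda$, and the bound is trivial. So assume $T\ge C_0n\Lambda$. The failure events above then contribute at most $C/N$. We use the elementary inequality
$$\min\{1,\sqrt{nx/N}\}\le\sqrt{2nx/(n+N)}\qquad(x=0\text{ or }x\ge1).\tag{D.1}$$

It suffices to give, for each $x\in\{r,\kappa\sqrt r,\phi\}$, an estimator with excess risk at most
$$C\Lambda\Big(\sqrt{dr/N}+\sqrt{nx/(n+N)}\Big).\tag{D.2}$$
Each one is obtained by applying Proposition 5 below to a dictionary.

*Case $x=r$.* Round all tame matrices of rank at most $r$. Then $\log|\mathcal Z|\le Cnr\Lambda$ and $\operatorname{dist}(G,\mathcal Z)\le2/N$. By (D.1), the excess risk is at most
$$C\sqrt{\Lambda nr/(n+N)}+C\Lambda/N.\tag{D.3}$$

*Case $x=\kappa\sqrt r$.* If $\kappa>\sqrt r$, use (D.3). Otherwise, Proposition 4 and (D.1) give (D.2).

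*Case $x=\phi$.* If $C_1\Lambda\phi\ge r/2$, then (D.3) implies (D.2). Otherwise, use Proposition 3 and average over $\widehat P_2$. The excess risk is at most
$$C\Lambda\sqrt{dr/N}+C\min\big\{1,\sqrt{nr_0\Lambda/N}\big\}+C\Lambda\sqrt{n\phi/(n+N)}.$$
Since $r_0$ is an integer and $r_0\le C_1\Lambda\phi$, inequality (D.1) bounds the middle term by a constant multiple of the last. ∎

*Proof of Corollary 1.* Solve $\varepsilon_*\lesssim\epsilon$. If $N\le n$, this forces $\Phi=\phi\lesssim\epsilon^2$, and then $T\asymp M$. This proves item 1, and item 2 is the case $\mu=n/d$.

If $M=0$, we need $N\gtrsim dr$ and $n+N\gtrsim n\Phi/\epsilon^2$. When $\Phi=\phi$, the second condition implies $N\gtrsim\kappa n(\mu dr)^{1/4}\ge\kappa n\sqrt r$. So for fixed $\epsilon$, the term $\phi$ gives no improvement over the other two terms of $\Phi$. This proves item 3. ∎

## E Matrix Completion Result

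The next result adapts the Rademacher bound of Foygel et al. (2011) to a dictionary with a residual.

**Proposition 5.** *Condition on the three folds and suppose that $\mathcal E$ holds. For any finite dictionary $\mathcal Z$ determined by the folds, Step 2 has expected excess risk at most*
$$C\sqrt{\frac{\log|\mathcal Z|+\Lambda}N}+C\Lambda\sqrt{\frac n{n+N}}\ \operatorname{dist}(G,\mathcal Z).$$

*Proof.* Write $e=\sqrt{(\log|\mathcal Z|+\Lambda)/N}$. We may assume $N\ge\Lambda$ and $\operatorname{dist}(G,\mathcal Z)\le N/2$, since otherwise the bound exceeds $2$.

Suppose $N\le n$. By Hoeffding's inequality and a union bound, the empirical risk minimizer is within $Ce$ of the best element of $\mathcal Z$ in expectation. By (C.3), that element has excess risk at most $\operatorname{dist}(G,\mathcal Z)$.

Suppose $N>n$. Let $X=\pm(\hat p_i\hat q_j)^{-1/2}e_ie_j^\top$, with $(i,j)\sim P$ and an independent uniform sign. Then $\|X\|\le n$. On $\mathcal E$, both $\mathbb EXX^\top$ and $\mathbb EX^\top X$ have norm at most $2n$. By duality and Proposition 6, the ball $\{\|F\|_{\hat w,*}\le\tau\}$ has Rademacher complexity at most $\theta\tau/2$, where $\theta=C\Lambda\sqrt{n/N}$.

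Apply Proposition 7 with a union bound over $Z\in\mathcal Z$ and $\tau\in\{1/N,2/N,\dots,N\}$. With probability at least $1-1/N$,
$$|l(Z+F)-\hat l(Z+F)|\le\theta\tau+Ce\qquad\text{whenever }\|F\|_{\hat w,*}\le\tau.$$
Step 2 minimizes $\hat l(Z+F)+\theta\tau$ over these triples $(Z,F,\tau)$. On $\mathcal E$, one such triple has $Z+F=G$ and $\tau\le2\operatorname{dist}(G,\mathcal Z)+1/N$. Comparing the minimizer with it bounds the excess risk by $4\theta\operatorname{dist}(G,\mathcal Z)+2\theta/N+Ce$. Since $\theta/N\le Ce$, the result follows. ∎

## F Classic Results Required for the Proofs

**Proposition 6 (Matrix Bernstein; Tropp 2015, Corollary 6.2.1).** *Let $X$ be a random $n\times n$ matrix with $\|X\|\le a$ and $\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|\le v$. Let $\bar X$ be the average of $k$ independent copies. With probability at least $1-\delta$,*
$$\|\bar X-\mathbb EX\|\le C\Big(\sqrt{v\log(2n/\delta)/k}+a\log(2n/\delta)/k\Big).$$
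*The same bound with $\delta=1$ holds for $\mathbb E\|\bar X-\mathbb EX\|$.*

**Proposition 7 (Rademacher bound with contraction; see Mohri, Rostamizadeh and Talwalkar 2018).** *Let the loss be $1$-Lipschitz with values in $[0,2]$. For a set of matrices $\mathcal F$ and $k$ labeled samples, let $\mathcal R=\mathbb E\sup_{Z\in\mathcal F}\frac1k\sum_o\epsilon_oZ_{\xi_o}$, where the $\epsilon_o$ are independent uniform signs. With probability at least $1-\delta$,*
$$\sup_{Z\in\mathcal F}|l(Z)-\hat l(Z)|\le2\mathcal R+C\sqrt{\log(2/\delta)/k}.$$
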